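# The Price of Dimension in Estimating the Generalised Moments of a Bounded Random Vector

Claude

*Autonomous unpublished manuscript*

Abstract − A lower bound is proved for every estimator of the averages $\mathbb{E}f(\langle u,x\rangle)$ from $\ell$ independent observations of a vector $x$ in the unit ball of a Hilbert space. The error is measured uniformly over directions $u$ and over an arbitrary uniformly bounded family of Borel functions $f$. When the dimension exceeds $\ell$, the minimax error is, up to universal constants, the one-dimensional minimax error plus the modulus of continuity of the functions $f\circ\tanh$ at $1/\sqrt{\ell}$. Sample averages attain it. This identifies all the bounded functions that share the dimension-free rate known for moments. Applications include optimal rates for moments of real order, polynomials, weighted transport distances and tail probabilities.

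## 1 Introduction

Shawe-Taylor and Cristianini [1] showed that the mean of a random vector in the unit ball can be estimated with error $O(1/\sqrt{\ell})$ in any dimension. Polynomial kernels carry their bound over to higher moments. Their application to classification uses it in directional form: the sample moments of $\langle u,x\rangle$ are accurate for all $u$ at once. We ask how far this conclusion extends when the power $t^k$ is replaced by another function $f(t)$, or by a whole family of functions.

Two sufficient conditions are well known. If $f(t)=\sum_k a_kt^k$, the argument of [1] bounds the expected error by $2\sum_k|a_k|/\sqrt{\ell}$. If $f$ is $L$-Lipschitz, the contraction principle [2] gives $O(L/\sqrt{\ell})$. Chu and Raginsky [3], building on Maurer [4], and Boedihardjo [5] obtained the latter rate for all $L$-Lipschitz functions simultaneously. Neither condition is necessary, and neither bound is sharp: the first misses $|t|$, while the second loses a factor $k$ on $t^k$. Scale-sensitive dimensions [6] apply to every class, but in general they determine the error only up to logarithmic factors.

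Our main result settles the question up to universal constants. For every uniformly bounded family $\mathcal F$ of Borel functions on $[-1,1]$, and in every dimension greater than $\ell$,

$$\text{minimax error}\;\asymp\;\text{minimax error for a scalar observation}\;+\;\omega_{\mathcal F}(1/\sqrt{\ell}),$$

where

$$\omega_{\mathcal F}(h)=\sup\{|f(\tanh y)-f(\tanh z)| : f\in\mathcal F,\ |y-z|\le h\}.\tag{1}$$

Thus smoothness must be measured after Fisher's transformation $z=\operatorname{artanh}t$. In that coordinate every power $t^k$ is 2-Lipschitz, which accounts for the absence of the order $k$ from the directional bounds of [1].

For example, $\sqrt{1-|t|}$ can be estimated at the rate $\ell^{-1/2}$, whereas no estimator beats the order $\ell^{-1/4}$ for $\sqrt{|t|}$. The function $\sin(\operatorname{artanh}t)$ also has the rate $\ell^{-1/2}$. It is at uniform distance at least one from every continuous function on $[-1,1]$, so neither sufficient condition reaches it even by approximation.

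The lower bound places the familiar shattering of orthonormal vectors inside a spherical cap. Most of the work goes into showing that nothing worse can happen, although $f$ may vary on infinitely many scales near $\pm1$. We handle one scale by the chaining method of [3, 5], and combine the scales by a recursion on the number of points that loses no logarithm.

Section 2 proves both bounds. Section 3 evaluates them for several families, and Section 4 treats the tail probabilities used in minimax classification. Section 5 lists what remains open.

## 2 Base Result

We identify inputs with their feature vectors, and rescale so that they lie in the closed unit ball of a real separable Hilbert space $H$. The letter $C$ denotes a universal constant that may change from line to line, and $\asymp$ denotes equality up to such constants. The $\sigma_i$ are independent uniform signs.

For a non-empty, uniformly bounded class $\mathcal G$ of Borel functions, define

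$$M_\ell(\mathcal G)=\inf_{\hat\theta}\sup_P\ \mathbb{E}_S\sup_{g\in\mathcal G}\big|\hat\theta(g)-\mathbb{E}_P[g]\big|,
\qquad
\mathcal R_n(\mathcal G)=\sup_{x_1,\dots,x_n}\mathbb{E}_\sigma\sup_{g\in\mathcal G}\Big|\sum_{i=1}^n\sigma_ig(x_i)\Big|.$$

Here $P$ ranges over all distributions on the domain of $\mathcal G$, and $\hat\theta$ over all estimators based on a sample $S$ of $\ell$ independent draws from $P$. Outer expectation is understood if a supremum is not measurable. We write $\hat P$ and $\hat{\mathbb{E}}$ for the empirical distribution and its expectation.

Given such a class $\mathcal F$ on $[-1,1]$, our object of study is the class

$$\mathcal F_H=\{x\mapsto f(\langle u,x\rangle): f\in\mathcal F,\ \|u\|\le1\}$$

on the unit ball. Adding a constant to each $f$ changes neither the minimax errors nor (1). We therefore assume $f(0)=0$, and put $b=\sup_{f\in\mathcal F}\|f\|_\infty$.

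We quote two groups of tools. For a pseudometric space $(T,d)$, let $N(T,d,\eta)$ be the covering number at radius $\eta$, and let

$$\gamma_2(T,d)=\inf\sup_{t\in T}\sum_{k\ge0}2^{k/2}d(t,T_k),$$

where the infimum is over subsets of $T$ with $|T_0|=1$ and $|T_k|\le2^{2^k}$.

**Theorem 1** *(Generic chaining [7]; for (d) see [5, Lemma 2.1].)*

*(a) If $c:T\to\mathbb R^n$ satisfies $\|c(t)-c(t')\|\le d(t,t')$, then $\mathbb{E}\sup_t|\langle\sigma,c(t)-c(t_0)\rangle|\le C\gamma_2(T,d)$ for every $t_0\in T$.*

*(b) $\gamma_2(T,d)\le C\int_0^\infty\sqrt{\ln N(T,d,\eta)}\,d\eta$.*

*(c) If $T\subset\mathbb R^n$ has the Euclidean metric and $\xi$ is a standard Gaussian vector, then $\gamma_2(T,d)\le C\,\mathbb{E}\sup_{t\in T}\langle \xi,t\rangle$.*

*(d) $\gamma_2(T\times T',d+d')\le3\gamma_2(T,d)+3\gamma_2(T',d')$.*

**Theorem 2** *(Efron–Stein [8, Chapter 3] and Lévy [2, Chapter 2].) For bounded $T\subset\mathbb R^n$, let $Z_T=\sup_{t\in T}|\langle\sigma,t\rangle|$. Then*

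$$\operatorname{Var}Z_T\le2\sup_{t\in T}\|t\|^2,\qquad
\mathbb{E}\max_{k\le n}\sup_{t\in T}\Big|\sum_{i\le k}\sigma_it_i\Big|\le2\,\mathbb{E}Z_T.$$

The largest of finitely many deviations is at most the root of the sum of their squares. The variance bound therefore gives

$$\mathbb{E}\max_jZ_{T_j}\le\max_j\mathbb{E}Z_{T_j}+\Big(2\sum_j\sup_{t\in T_j}\|t\|^2\Big)^{1/2}.\tag{2}$$

We begin with the lower bound. The passage from random signs to arbitrary estimators is a standard argument, which we include in the form needed here.

**Lemma 3** *If all functions in $\mathcal G$ vanish at a common point $x_0$, then for $1\le k\le\ell$,*

$$M_\ell(\mathcal G)\ge\frac{\mathcal R_\ell(\mathcal G)}{8\ell}\ge\frac{\mathcal R_k(\mathcal G)}{16\sqrt{k\ell}}.$$

**Proof.** Fix $x_1,\dots,x_\ell$. Given $\sigma$, generate an observation by drawing an index $I$ that equals $0$ with probability $1/2$ and each of $1,\dots,\ell$ with probability $1/(2\ell)$. Return $x_I$ if $I\ge1$ and $\sigma_I=1$, and return $x_0$ otherwise. The expectation of $g$ is then $\sum_i(1+\sigma_i)g(x_i)/(4\ell)$.

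Take $\sigma$ at random, and let $U$ be the set of positive indices missed by all $\ell$ draws. Reversing the signs on $U$ preserves the joint law of signs and indices, and leaves the sample unchanged. It changes the expectation of $g$ by $\sum_{i\in U}\sigma_ig(x_i)/(2\ell)$. By the triangle inequality, every estimator has average error at least

$$\frac1{4\ell}\,\mathbb{E}\sup_g\Big|\sum_{i\in U}\sigma_ig(x_i)\Big|.$$

The set $U$ is independent of $\sigma$ and contains each index with probability $(1-1/(2\ell))^\ell\ge1/2$. Jensen's inequality, applied to $U$, proves the first bound.

For the second, put $q=\lfloor\ell/k\rfloor\ge\ell/(2k)$ and repeat each of $k$ points $q$ times. A sum of $q$ signs is symmetric, and its mean absolute value is at least $\sqrt{q/2}$ by Khintchine's inequality. Jensen's inequality gives $\mathcal R_\ell\ge\mathcal R_{qk}\ge\sqrt{q/2}\,\mathcal R_k\ge\frac12\sqrt{\ell/k}\,\mathcal R_k$. ■

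Now take $-1<s<t<1$ with $\operatorname{artanh}t-\operatorname{artanh}s\le1/\sqrt k$. Put $m=(s+t)/2$ and $\eta=(t-s)/2$. Since $1/(1-r^2)$ is convex,

$$\frac1{\sqrt k}\ge\int_s^t\frac{dr}{1-r^2}\ge\frac{2\eta}{1-m^2}\ge\frac{\eta}{1-|m|}.\tag{3}$$

For orthonormal vectors $e_0,\dots,e_k$ and $i=1,\dots,k$, define

$$x_i=\sqrt{|m|}\,e_0+\sqrt{1-|m|}\,e_i,\qquad
u_\sigma=\operatorname{sgn}(m)\sqrt{|m|}\,e_0+\frac{\eta}{\sqrt{1-|m|}}\sum_{j=1}^k\sigma_je_j.\tag{4}$$

The $x_i$ are unit vectors, and (3) gives $\|u_\sigma\|^2=|m|+k\eta^2/(1-|m|)\le1$. The inner product $\langle u_\sigma,x_i\rangle=m+\sigma_i\eta$ equals $t$ or $s$ according to the sign $\sigma_i$. Hence

$$\mathbb{E}\sum_{i=1}^k\sigma_if(\langle u_\sigma,x_i\rangle)=\frac k2\big(f(t)-f(s)\big),$$

and so $\mathcal R_k(\mathcal F_H)\ge\frac k2\omega_{\mathcal F}(1/\sqrt k)$. Lemma 3 with $x_0=0$ yields our lower bound.

**Theorem 4** *If $1\le k\le\ell$ and $\dim H>k$, then*

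$$M_\ell(\mathcal F_H)\ge\frac1{32}\sqrt{\frac k\ell}\ \omega_{\mathcal F}\Big(\frac1{\sqrt k}\Big).$$

We turn to the matching upper bound. For nearby unit vectors, $\operatorname{artanh}\langle u,x\rangle$ behaves like $-\ln\|x-u\|$, so we study Lipschitz functions of the logarithm of a distance. This takes three lemmas. The first is a version of the chaining argument of [3, 5] that keeps track of a small amplitude.

**Lemma 5** *Let $y_1,\dots,y_n$ be unit vectors. Let $\Lambda$ be a set of tuples $F=(F_1,\dots,F_n)$ of $\beta$-Lipschitz functions from $[-1,1]$ to $[-\beta,\beta]$, with metric $d(F,F')=\max_i\|F_i-F_i'\|_\infty$. If $\ln N(\Lambda,d,\eta)\le K/\eta$ for $0<\eta\le2\beta$, then*

$$\mathbb{E}\sup_{F\in\Lambda,\ \|\theta\|=1}\Big|\sum_i\sigma_iF_i(\langle y_i,\theta\rangle)\Big|^2\le C(\beta^2+K\beta)n.$$

**Proof.** Let $T$ be the set of vectors $(\langle y_i,\theta\rangle)_{i\le n}$. The map $(F,t)\mapsto(F_i(t_i))_{i\le n}$ is 1-Lipschitz for the metric $\sqrt n\,d(F,F')+\beta\|t-t'\|$ on $\Lambda\times T$. Parts (b) and (c) of Theorem 1 bound the functionals $\gamma_2$ of the two factors by

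$$C\sqrt n\int_0^{2\beta}\sqrt{K/\eta}\,d\eta\le C\sqrt{K\beta n}
\qquad\text{and}\qquad
C\beta\,\mathbb{E}\Big\|\sum_i\xi_iy_i\Big\|\le C\beta\sqrt n.$$

For a fixed pair $(F,t)$ the sum has mean absolute value at most $\beta\sqrt n$. Parts (a) and (d) therefore bound the first moment of the supremum by $C(\beta+\sqrt{K\beta})\sqrt n$. Its variance is at most $2\beta^2n$ by Theorem 2. ■

The second lemma shows that, once very short distances are truncated, the direction of $u$ can be ignored at a total cost of $C\sqrt n$ over all scales.

**Lemma 6** *For $x_1,\dots,x_n\in H$ and $u\ne0$, put*

$$D_i(u)=\ln\max\big(\|x_i-u\|,\ \|u\|/12\big),\qquad D_i^0(u)=\ln\max\big(\|x_i\|,\|u\|\big).$$

*With $\varphi$ ranging over all 1-Lipschitz functions on $\mathbb R$,*

$$\mathbb{E}\sup_{\varphi,\ u\ne0}\Big|\sum_i\sigma_i\big[\varphi(D_i(u))-\varphi(D_i^0(u))\big]\Big|\le C\sqrt n.$$

**Proof.** Points $x_i=0$ contribute nothing and may be discarded. Write $x_i=r_iy_i$ and $u=\rho\theta$ with $y_i,\theta$ unit vectors. Then $D_i(u)=D(r_i,\rho,\langle y_i,\theta\rangle)$ and $D_i^0(u)=D^0(r_i,\rho)$, where

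$$D(r,\rho,s)=\tfrac12\ln\max\big(r^2-2r\rho s+\rho^2,\ \rho^2/144\big),\qquad D^0(r,\rho)=\ln\max(r,\rho).$$

For $|s|\le1$ we have $\rho\le12e^D$ and $r\le e^D+\rho$. These and the triangle inequality give

$$\max(r,\rho)/13\le e^D\le2\max(r,\rho),\qquad |e^D-e^{D^0}|\le\min(r,\rho).$$

Also, $e^D$ is 1-Lipschitz in $\rho$. With $\tau=\min(r,\rho)/\max(r,\rho)$ and derivatives taken almost everywhere, it follows that

$$|D-D^0|\le13\tau,\qquad
\Big|\frac{\partial D}{\partial s}\Big|\le r\rho e^{-2D}\le169\tau,\qquad
\Big|\frac{\partial D}{\partial\ln\rho}\Big|\le\rho e^{-D}\le12.\tag{5}$$

For integers $p,q$, let $I_p=\{i:2^p\le r_i<2^{p+1}\}$. Let $Y_{p,q}$ be the supremum in the lemma, with the sum restricted to $I_p$ and with $2^q\le\rho<2^{q+1}$. We apply Lemma 5 to the tuples

$$F_i(s)=\varphi(D(r_i,\rho,s))-\varphi(D^0(r_i,\rho)),\qquad i\in I_p,$$

indexed by $(\varphi,\rho)$. Here $\tau\le2^{1-|p-q|}$, so by (5) we may take $\beta=338\cdot2^{-|p-q|}$.

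All arguments of $\varphi$ lie in one interval of length $\ln52$, and we may assume that $\varphi$ vanishes at its left endpoint. The 1-Lipschitz functions of this kind have uniform covering number at most $e^{C/\eta}$. By (5), the distance between two tuples is at most

$$2\|\varphi-\varphi'\|_\infty+13|\ln\rho-\ln\rho'|,$$

with the norm taken on that interval. Since $\ln\rho$ ranges over an interval of length $\ln2$, Lemma 5 applies with a universal $K$. It gives $\mathbb{E}Y_{p,q}^2\le C2^{-|p-q|}|I_p|$.

Grouping the blocks by $j=p-q$, we conclude that

$$\mathbb{E}\sup_q\sum_pY_{p,q}\le\sum_{j\in\mathbb Z}\Big(\sum_q\mathbb{E}Y_{q+j,q}^2\Big)^{1/2}\le C\sum_{j\in\mathbb Z}2^{-|j|/2}\sqrt n\le C\sqrt n.\qquad■$$

The third lemma deals with the short distances. It is a covering argument of Whitney and Vitali type. The origin is chosen as the centre of a smallest heavily populated ball, a device also used for geometric separators [9].

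**Lemma 7** *Given $x_1,\dots,x_n\in H$, there are a point $a\in\{x_1,\dots,x_n\}$, finitely many index sets $B_j$ with $|B_j|\le n/2$, and positive integers $n_j$ with $\sum_jn_j\le n$, such that every non-empty set*

$$W(u)=\{i:\|x_i-u\|<\|u-a\|/12\},\qquad u\in H,$$

*satisfies $W(u)\subset B_j$ and $|W(u)|\le n_j$ for some $j$.*

**Proof.** Let $r(u)$ be the least radius of a closed ball about $u$ containing more than $n/2$ of the points, counted with multiplicity. Let $a$ minimise $r$ among the $x_i$. For any $u$, the ball of radius $r(u)$ about $u$ contains some $x_i$ and lies within distance $2r(u)$ of it. Thus $r(a)\le2r(u)$. Two balls that each contain a majority must meet, so $\|u-a\|\le3r(u)$. Consequently the set

$$B(u)=\{i:\|x_i-u\|<\|u-a\|/3\}$$

has at most $n/2$ elements for every $u$.

Choose $u_1,u_2,\dots$ in turn, each time making $W(u_j)$ as large as possible subject to being non-empty and disjoint from its predecessors. Stop when no choice remains. Put $B_j=B(u_j)$ and $n_j=|W(u_j)|$. Disjointness gives $\sum_jn_j\le n$.

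A non-empty $W(u)$ meets some $W(u_j)$; take the first such $j$. Then $u$ was eligible at step $j$, so $|W(u)|\le n_j$. Write $\rho=\|u-a\|$ and $\rho_j=\|u_j-a\|$. The common point gives $\|u-u_j\|<(\rho+\rho_j)/12$, and hence $\rho<13\rho_j/11$. Every $i\in W(u)$ therefore satisfies $\|x_i-u_j\|<(2\rho+\rho_j)/12<\rho_j/3$, which means $i\in B_j$. ■

These lemmas combine into a bound that places no restriction on the norms of the points.

**Theorem 8** *Let $\Psi$ be a family of $L$-Lipschitz functions on $\mathbb R$ with $\mathcal R_k(\Psi)\le A\sqrt k$ for $1\le k\le\ell$. Then for all $x_1,\dots,x_\ell\in H$,*

$$\mathbb{E}\sup_{\psi\in\Psi,\ u\notin\{x_1,\dots,x_\ell\}}\Big|\sum_{i=1}^\ell\sigma_i\psi(\ln\|x_i-u\|)\Big|\le C(A+L)\sqrt\ell.$$

**Proof.** The case $k=1$ of the hypothesis gives $|\psi|\le A$. For $v\in\mathbb R$, put

$$\psi_v(z)=\psi(\min(z,v))-\psi(v).$$

This function is $L$-Lipschitz, is bounded by $2A$, and vanishes for $z\ge v$. Write $d_i=\ln\|x_i-u\|$. Let $G(n)$ be the supremum, over configurations of at most $n$ points, of

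$$\mathbb{E}\sup_{\psi,u,v}\Big|\sum_i\sigma_i\psi_v(d_i)\Big|,$$

where $u$ avoids the configuration. We have $G(0)=0$, and we claim that

$$G(n)\le G(\lfloor n/2\rfloor)+C(A+L)\sqrt n,\qquad1\le n\le\ell.\tag{6}$$

The right side is non-decreasing in $n$, so it suffices to consider exactly $n$ points. Translate them so that the point $a$ of Lemma 7 is the origin. Then $u\neq0$, and we may put $v_0=\ln(\|u\|/12)$, so that $D_i(u)=\max(d_i,v_0)$. Checking the cases $d_i\ge v_0$ and $d_i<v_0$ gives the identity

$$\psi_v(d_i)=\psi_{\min(v,v_0)}(d_i)+\big[\psi_v(D_i(u))-\psi_v(D_i^0(u))\big]+\psi_v(D_i^0(u)).\tag{7}$$

We bound the expected supremum of the signed sum separately for the three terms.

The first term vanishes unless $i\in W(u)$. Assign each $u$ with $W(u)\ne\emptyset$ to an index $j$ supplied by Lemma 7. Let $T_j\subset\mathbb R^n$ consist of the vectors of first terms for these $u$ and all $\psi,v$. They are supported on $B_j$ and have the form used to define $G$, so $\mathbb{E}Z_{T_j}\le G(\lfloor n/2\rfloor)$. Their squared norms are at most $4A^2n_j$. By (2), the first term contributes at most $G(\lfloor n/2\rfloor)+A\sqrt{8n}$.

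The second term contributes at most $CL\sqrt n$ by Lemma 6.

For the third, order the points by increasing norm and put $z_i=\ln\|x_i\|\in[-\infty,\infty)$. On the initial segment where $z_i\le\ln\|u\|$, the term is a constant of modulus at most $2A$. On the next segment, where $\ln\|u\|<z_i<v$, it equals $\psi(z_i)-\psi(v)$. After that it is zero. Its signed sum is therefore bounded in modulus by

$$4A\max_k\Big|\sum_{i\le k}\sigma_i\Big|+2\max_k\sup_\psi\Big|\sum_{i\le k,\ x_i\ne0}\sigma_i\psi(z_i)\Big|.$$

By Theorem 2 this has expectation at most $12A\sqrt n$, which proves (6).

Iterating (6) and summing a geometric series gives $G(\ell)\le C(A+L)\sqrt\ell$. Finally, for any $u$ we can take $v\ge\max_id_i$, and then $\psi(d_i)=\psi_v(d_i)+\psi(v)$. The constant $\psi(v)$ contributes at most $A\sqrt\ell$. ■

We can now prove the result announced in the introduction.

**Theorem 9** *Let $\mathcal F$ be a non-empty, uniformly bounded family of Borel functions on $[-1,1]$. If $1\le\ell<\dim H$, then*

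$$\frac1{33}\Big(M_\ell(\mathcal F)+\omega_{\mathcal F}(1/\sqrt\ell)\Big)\le M_\ell(\mathcal F_H)\le C\Big(M_\ell(\mathcal F)+\omega_{\mathcal F}(1/\sqrt\ell)\Big).$$

*The upper bound holds in every dimension and is attained by sample averages.*

**Proof.** Write $\omega=\omega_{\mathcal F}(1/\sqrt\ell)$. Restricting $P$ to a diameter of the ball shows that $M_\ell(\mathcal F_H)\ge M_\ell(\mathcal F)$. Theorem 4 with $k=\ell$ gives $32M_\ell(\mathcal F_H)\ge\omega$. Adding these proves the lower bound.

For the upper bound, define $\tilde f$ by letting $\tilde f\circ\tanh$ interpolate $f\circ\tanh$ linearly between consecutive multiples of $1/\sqrt\ell$, and setting $\tilde f(\pm1)=f(\pm1)$. Then $\tilde f(0)=0$, $|\tilde f|\le b$ and $|\tilde f-f|\le\omega$. Moreover, $\tilde f\circ\tanh$ is $L$-Lipschitz with $L=\omega\sqrt\ell$. By Lemma 3, the resulting family satisfies, for $k\le\ell$,

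$$\mathcal R_k(\tilde{\mathcal F})\le\mathcal R_k(\mathcal F)+k\omega\le A\sqrt k,\qquad A=\big(16M_\ell(\mathcal F)+\omega\big)\sqrt\ell.\tag{8}$$

The same lemma gives $b=\mathcal R_1(\mathcal F)\le A$.

Suppose first that $\|u\|<1$. In $H\oplus\mathbb R^2$, the vectors

$$x'=\big(x,\sqrt{1-\|x\|^2},0\big),\qquad u'=\big(u,0,\sqrt{1-\|u\|^2}\big)$$

are distinct and satisfy $\langle u,x\rangle=1-\|x'-u'\|^2/2$. Split $\tilde f(t)$ as $\tilde f(\max(t,0))+\tilde f(\min(t,0))$. At $t=\langle u,x\rangle$ the first part equals $\psi(\ln\|x'-u'\|)$, where

$$\psi(z)=\tilde f\big(\max(1-e^{2z}/2,\,0)\big).$$

For $t=1-e^{2z}/2\ge0$ we have $|d\operatorname{artanh}t/dz|=2/(1+t)\le2$, so $\psi$ is $2L$-Lipschitz. The functions $\psi$ arise from the $\tilde f$ by one fixed substitution, so they inherit (8), and Theorem 8 applies. The second part is handled in the same way after replacing $u$ by $-u$ and $\tilde f(t)$ by $\tilde f(-t)$. Symmetrisation [2] now gives

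$$\mathbb{E}_S\,\Delta\le\frac{C(A+L)}{\sqrt\ell},\qquad
\Delta=\sup_{f\in\mathcal F,\ \|u\|<1}\big|(\hat{\mathbb{E}}-\mathbb{E}_P)\tilde f(\langle u,x\rangle)\big|.$$

There is no measurability problem here. Both $H$ and the continuous functions on $(-1,1)$, under locally uniform convergence, are separable, so the supremum reduces to a countable one.

If $\|u\|=1$ and $s\uparrow1$, then $\tilde f(s\langle u,x\rangle)-\tilde f(\langle u,x\rangle)$ is bounded by $2b$ and tends to zero unless $x=\pm u$. Allowing unit vectors therefore increases $\Delta$ by at most $4b\sup_y|\hat P\{y\}-P\{y\}|$. Treating the atoms of $P$ and its non-atomic part separately gives $\mathbb{E}_S\sum_y(\hat P\{y\}-P\{y\})^2\le1/\ell$. The expected increase is thus at most $4b/\sqrt\ell$.

Returning from $\tilde f$ to $f$ costs at most $2\omega$. The total is at most $C(A+L)/\sqrt\ell\le C(M_\ell(\mathcal F)+\omega)$. ■

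## 3 First Applications

From now on $H$ is infinite-dimensional. We first determine which individual functions behave as well as moments.

**Corollary 10** *Let $\mathcal F=\{f\}$, where $f$ is a bounded Borel function with $f(0)=0$. Then*

$$M_\ell(\mathcal F_H)\asymp\frac{\|f\|_\infty}{\sqrt\ell}+\omega_{\mathcal F}\Big(\frac1{\sqrt\ell}\Big),\qquad
\sup_\ell\sqrt\ell\,M_\ell(\mathcal F_H)\asymp\|f\|_\infty+\operatorname{Lip}(f\circ\tanh).$$

*In particular, the error tends to zero if and only if $f\circ\tanh$ is uniformly continuous, and it is $O(1/\sqrt\ell)$ if and only if $f\circ\tanh$ is Lipschitz.*

**Proof.** Lemma 3 with $k=1$ and the variance of a sample average give $b/(16\sqrt\ell)\le M_\ell(\mathcal F)\le b/\sqrt\ell$. Theorem 9 then proves the first formula. If $\omega_{\mathcal F}(1/\sqrt\ell)\le K/\sqrt\ell$ for all $\ell$, subdividing an interval gives $\omega_{\mathcal F}(h)\le\lceil h\sqrt\ell\rceil K/\sqrt\ell$, which tends to $Kh$. Hence $\sup_\ell\sqrt\ell\,\omega_{\mathcal F}(1/\sqrt\ell)=\operatorname{Lip}(f\circ\tanh)$, which proves the second. ■

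For differentiable $f$ we have $\operatorname{Lip}(f\circ\tanh)=\sup_t(1-t^2)|f'(t)|$. This is at most $\operatorname{Lip}(f)$. For a power series it is also at most $2\sum_k|a_k|$, because

$$(1-t^2)\,p\,|t|^{p-1}\le2(1-|t|^p)\le2\qquad(p\ge1).\tag{9}$$

Up to constants, the corollary therefore contains both of the earlier sufficient conditions.

For the next examples, suppose that every $f\in\mathcal F$ is absolutely continuous with $\int|f'|\le V$. Integration by parts bounds the error of a scalar sample average by $V$ times the uniform error of the empirical distribution function. The Dvoretzky–Kiefer–Wolfowitz inequality and Lemma 3 give

$$\frac b{16\sqrt\ell}\le M_\ell(\mathcal F)\le\frac{CV}{\sqrt\ell}.\tag{10}$$

Several of the upper bounds below could also be assembled from polynomial kernels and contraction. Theorem 9 supplies both directions from one calculation.

**Corollary 11** *For $q>0$, let $\mathcal F$ consist of $|t|^p$ and $\operatorname{sgn}(t)|t|^p$ for all real $p\ge q$. Then $M_\ell(\mathcal F_H)\asymp\ell^{-\min(q,1)/2}$. The same holds for the single function $|t|^q$.*

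**Proof.** In (10) we have $b=1$ and $V=2$. By (9), the functions with $p\ge1$ have modulus at most $2h$. Those with $p<1$ have modulus at most $2h^p$, since $\tanh$ is 1-Lipschitz. Conversely, for $q<1$ and $h\le1$, the modulus of $|t|^q$ is at least $(\tanh h)^q\ge h^q/2$. ■

Thus all real orders $p\ge1$ can be estimated together at the rate of [1], while no estimator achieves that rate for any order below one.

**Corollary 12** *For $k\ge1$, let $\mathcal F$ be the polynomials of degree at most $k$ that are bounded by one on $[-1,1]$. Then $M_\ell(\mathcal F_H)\asymp\min(1,k/\sqrt\ell)$.*

**Proof.** Bernstein's inequality $|f'(t)|\le k/\sqrt{1-t^2}$ gives $V\le\pi k$ and $\omega_{\mathcal F}(h)\le kh$. The error is also trivially at most one. For the lower bound, let $j\ge k/2$ be the largest odd integer not exceeding $k$. The function $\sin(j\arcsin t)$ belongs to $\mathcal F$. For $h\le1$ we have $\arcsin(\tanh h)\ge h/2$, so its modulus is at least $\sin\min(jh/2,\pi/2)\ge\min(jh/\pi,1)$. ■

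For this family the power series bound grows exponentially in $k$, and the Lipschitz bound is of order $k^2/\sqrt\ell$.

**Corollary 13** *Let $w\ge0$ be integrable on $[-1,1]$, and let $\mathcal F$ be the absolutely continuous functions with $f(0)=0$ and $|f'|\le w$. Then*

$$M_\ell(\mathcal F_H)\asymp\frac1{\sqrt\ell}\int_{-1}^1w(t)\,dt+\sup_{z\in\mathbb R}\int_{\tanh z}^{\tanh(z+1/\sqrt\ell)}w(t)\,dt.$$

**Proof.** In (10) we may take $V=\int w$, and then $b\ge V/2$. The second term in the formula is exactly $\omega_{\mathcal F}(1/\sqrt\ell)$. ■

When the estimate is a distribution, this loss is the largest $w$-weighted $L_1$ distance between the true and estimated distribution functions of a projection. The case $w=1$ is Boedihardjo's theorem on the max-sliced Wasserstein distance [5], for bounded support. An integrable weight keeps the rate $1/\sqrt\ell$ exactly when $(1-t^2)w(t)$ is essentially bounded.

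## 4 Tail Probabilities and Minimax Classification

The classifier of Lanckriet *et al.* [10], analysed in [1], uses moments to control the probability of a half-space whose direction depends on the data. We now determine how well any method can estimate such probabilities when a margin is allowed.

Fix $-1<s<t<1$. A procedure returns a number $\hat p(u)$ for each $\|u\|\le1$. Its loss is the supremum over $u$ of the distance from $\hat p(u)$ to the interval

$$\big[\,P\{\langle u,x\rangle\ge t\},\ P\{\langle u,x\rangle>s\}\,\big].\tag{11}$$

**Proposition 14** *Put $\gamma=\operatorname{artanh}t-\operatorname{artanh}s$. The minimax expected loss is, up to universal constants,*

$$\min\Big(1,\ \frac{1+1/\gamma}{\sqrt\ell}\Big).$$

*The upper bound still holds when the loss is also maximised over all pairs $(s,t)$ with the same $\gamma$.*

**Proof.** Let $f_{s,t}$ equal zero on $[-1,s]$ and one on $[t,1]$, and be linear in $\operatorname{artanh}$ between. The family of all these functions with a given $\gamma$ has $V=1$ and modulus at most $h/\gamma$. The expectation of $f_{s,t}(\langle u,x\rangle)$ lies in (11). Taking its sample average as $\hat p(u)$ gives the upper bound, by Theorem 9 and (10).

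For the lower bound, put $k=\min(\ell,\lfloor\gamma^{-2}\rfloor)$. If $k\ge2$, use the points and directions (4). When $P$ is supported on $x_1,\dots,x_k$, the interval (11) for $u_\sigma$ is the single number $P\{x_i:\sigma_i=1\}$. The procedure must therefore estimate the expectations of the class $\mathcal G$ of indicators of subsets of $\{x_2,\dots,x_k\}$. These all vanish at $x_1$, and $\mathcal R_{k-1}(\mathcal G)\ge(k-1)/2$. Lemma 3 bounds the loss below by $\frac1{32}\sqrt{(k-1)/\ell}$, which has the required order.

If $k\le1$, the claimed rate is of order $1/\sqrt\ell$. For a unit vector $u$ and distributions on $\{su,tu\}$, the procedure must estimate $P\{tu\}$. Lemma 3 gives the lower bound $1/(16\sqrt\ell)$. ■

The usual margin analysis [11] has $1/(t-s)$ in place of $1/\gamma$. The convexity step in (3) shows that $1/\gamma\le(1-m^2)/(t-s)$ with $m=(s+t)/2$. Thresholds near the edge of the ball can therefore be given much narrower margins, and the proposition shows that the gain cannot be increased by more than a constant.

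There is also a consequence for the minimax classifier. Fix $\gamma>0$, and let $\bar x$ and $\hat\Sigma$ be the sample mean and the covariance of $\hat P$. Apply McDiarmid's inequality [12] to the family $f_{s,t}$, and Cantelli's inequality to $\hat P$. With probability at least $1-\delta$, for all $\|u\|\le1$ and all pairs $(s,t)$ with this $\gamma$ and $s>\langle u,\bar x\rangle$,

$$P\{\langle u,x\rangle\ge t\}\le\frac{\langle u,\hat\Sigma u\rangle}{\langle u,\hat\Sigma u\rangle+(s-\langle u,\bar x\rangle)^2}+C\,\frac{1+1/\gamma}{\sqrt\ell}+\sqrt{\frac{\ln(1/\delta)}{2\ell}}.$$

The first term is the moment bound on which the algorithm of [10] is based. Our lower bound concerns the two-sided task (11); we do not claim that this one-sided consequence is optimal.

## 5 Conclusions

For bounded functions of one projection of a vector in the unit ball, we have found the minimax estimation error up to universal constants whenever the dimension exceeds the sample size. The only difficulty beyond the scalar problem comes from a simplex of points inside a spherical cap, and its size is the modulus of continuity in Fisher's coordinate. The directional moment bounds of [1] and the Lipschitz bounds for the unit ball are special cases.

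Three questions remain open. Our upper constant is not explicit, and it would be useful to have a small one. In dimensions below the sample size, Theorem 4 gives a lower bound, but we have no matching formula for arbitrary families. Finally, we do not know what replaces (1) for functions of two or more projections.
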